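# How Much Counterfactual Text Does a Panel Contain? Sharp Sampling Limits for Distributional Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional synthetic control can produce a counterfactual corpus of real documents for a language model to compare with the treated corpus. In this paper, I determine how large that corpus can be while remaining indistinguishable, in total variation, from the control arm of a randomized experiment. I consider a fixed panel with order $n$ independent documents per cell, in which the treated unit's untreated distribution is an identified convex mixture of the donors' distributions. Under an overlap condition, which is automatic when all weights are positive, the answer is asymptotically $Cn$. The constant $C$ is an explicit function of the panel's Fisher information, in which the corpus enters as a negative sample size. A rerandomization procedure that only copies donor documents works at every rate below $C$. No procedure, including a generative model, works above it, and I obtain the exact local minimax error at all rates but one. Without overlap, a zero weight lowers the threshold to $\sqrt n$. A negative weight rules out every growing corpus. Even then, the panel can be converted exactly, in finite samples, into a two-arm experiment whose treatment effect is a scalar multiple of the true one.

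## 1 Introduction

When the outcome of a policy is text, researchers often do not know in advance what to measure. In a randomized experiment, they can give the treated and control documents to a large language model (LLM) and ask how the two differ (Zhong et al., 2022; Modarressi, Spiess, and Venugopal, 2025). Venugopal (2026) brings this strategy to observational panels. He models the treated unit's counterfactual as a mixture of donor distributions, estimates the weights before treatment, and samples donor documents to form a counterfactual corpus.[1]

His inference results condition on the aspect of text that the LLM proposes and evaluate it on held-out data. They make no claim about the discovery step, since there is no asymptotic theory for an LLM. This leaves open the question on which the analogy with an experiment rests: can a sampled corpus stand in for a control group? A guarantee that covers every way of reading the corpus must concern its joint distribution. I call a corpus of $m$ documents *faithful* if its law approaches that of $m$ independent counterfactual documents in total variation. Given a faithful corpus, the hypotheses that an LLM proposes have asymptotically the law they would have in an experiment. Permutation tests of the entire discovery procedure are then asymptotically valid without a holdout sample.

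Sampling with estimated weights does not generally deliver this. All sampled documents share one estimation error, so the corpus is overdispersed once its size is comparable to that of the panel.

In this paper, I characterize the largest faithful corpus. Suppose that the panel has fixed dimensions and order $n$ independent documents per cell, that the mixture model is correct, and that its weights are identified, convex and satisfy an overlap condition. Theorem 1 gives a constant $C$, the *capacity*, such that $rn$ faithful documents can be produced if $r<C$ and cannot be produced if $r>C$. Two resources determine $C$. One is the supply of donor documents. The other is information: the corpus spends the Fisher information that the pre-treatment periods accumulate. The theorem also gives the smallest achievable error above capacity.

Capacity is attained by a small change to the existing sampler. One draws candidate corpora and accepts each with a probability that depends on the balance of a few classifier scores. This removes exactly the dispersion that weight estimation adds. The procedure needs no embedding, no generative model and no convergence rate for the classifier.

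I then show that convexity matters more for sampling than it does for identification. Without overlap, a zero weight limits faithful corpora to order $\sqrt n$. A negative weight makes every growing corpus unfaithful, even if the weights are known (Theorem 2). The remedy is to synthesize both corpora. For arbitrary unknown weights that sum to one, Theorem 3 produces two independent samples whose distributions differ by an exact multiple of the treatment effect.

The closest earlier work is on parametric synthetic data. Awan and Cai (2020) show that sampling from a fitted model is inconsistent in total variation, and propose a correction that preserves an efficient estimate. Barber and Janson (2022) sample conditionally on such an estimate. Axelrod et al. (2022) study how far a sample can be enlarged undetectably.[2] In those papers, the data come from the target distribution. Here the target is never observed, its components are unrestricted, and information about the weights comes from other periods. To my knowledge, the capacity formula and the sampler that attains it are new.[3]

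The remainder of the paper is organized as follows. Section 2 defines faithfulness and the relevant information matrices. Section 3 gives the capacity theorem and the sampler. Section 4 treats zero and negative weights, and Section 5 concludes. Proofs are in the appendices.

[1] This builds on Abadie, Diamond, and Hainmueller (2010) and Gunsilius (2023). Shi et al. (2022) also motivate synthetic control through mixtures of micro-level distributions, and Liu (2025) compares the identifying power of affine and convex weights.

[2] These are all problems of deficiency between experiments (Le Cam, 1964). The error in Theorem 1(b) has the form of the deficiency between Gaussian shift experiments (Torgersen, 1991). Thams et al. (2021) study a related resampling problem under distribution shift, with $o(\sqrt n)$ resampled points.

[3] Rerandomization is due to Cox and to Morgan and Rubin (2012), whose aim is precision. Efficient estimation of mixture proportions is well studied (Qin, 1999; Chow, 2022), and I claim no novelty for that step.

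## 2 Setting & Definitions

### 2.1 Setting

There are $J\ge2$ donors, a treated unit $N=J+1$, and periods $t=1,\dots,T$. Only cell $(N,T)$ is treated. Documents lie in a countably infinite set $\mathcal X$. We write $Pg$ for the mean of $g$ under $P$.

**Assumption DS (Document sampling).** *Cell $(i,t)$ contains $K_{it}$ iid documents, and cells are independent. In asymptotic statements, $N$ and $T$ are fixed and $K_{it}/n\to\kappa_{it}\in(0,\infty)$.*

**Assumption AS (Affine specification).** *Donor $i$ has distribution $F_{it}$ in period $t$. For some $w\in\mathbb R^J$ with $\sum_iw_i=1$, the treated unit's untreated distribution is $G_t=\sum_{i\le J}w_iF_{it}$ in every period.*

The counterfactual is $P_0=G_T$, and the treated distribution $P_1$ is arbitrary. With $w\ge0$, this is the correct specification assumption of Venugopal (2026). A *population* is a collection $F=(w,(F_{it}))$ satisfying Assumption AS. We set $\|F-F'\|=|w-w'|+\max_{i,t}\mathrm{TV}(F_{it},F'_{it})$.

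**Assumption ID (Identified weights).** *If $\sum_i\delta_i=0$ and $\sum_i\delta_iF_{it}=0$ for all $t<T$, then $\delta=0$.*

Let $\mathcal M_L$ be the set of populations with $w\ge0$ and $F_{it}\le LG_t$ for all $i\le J$ and $t\le T$.

**Assumption OV (Overlap).** *$F\in\mathcal M_{L'}$ for some $L'<L$, and $L>1/w_i$ whenever $w_i>0$.*

If all weights are positive, Assumption OV holds for any $L>1/\min_iw_i$, and every population near $F$ lies in $\mathcal M_L$. The assumption therefore restricts only donors with zero weight.

### 2.2 Faithful Corpora

A *sampler* $\mathcal A=(\mathcal A_n)$ is any randomized map from the untreated cells to $\mathcal X^m$, where $m=m_n$. It may copy documents or write new ones. Its *local error* at $F$, within a class $\mathcal M$, is

$$\mathcal E(\mathcal A;F)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F'\in\mathcal M:\ \|F'-F\|\le\eta}\mathrm{TV}\big(\mathrm{Law}_{F'}(\mathcal A_n),\,(P_0')^{\otimes m}\big).$$

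Equivalently, $\mathcal E$ is the largest limiting error along sequences $F_n\to F$ in $\mathcal M$. The sampler is *faithful* at $F$ if $\mathcal E=0$. The supremum excludes samplers that simply guess $P_0$. Our lower bounds apply even to samplers designed with knowledge of the center $F$.

### 2.3 Information

Let $d=J-1$, and let $v=(w_1,\dots,w_d)$ denote the free coordinates of $w$. For $F\in\mathcal M_L$, define

$$s_{it}=\frac{dF_{it}}{dG_t},\qquad \sigma_t=(s_{jt}-s_{Jt})_{j\le d},\qquad \Delta_t\varphi=G_t(\varphi\sigma_t)=(F_{jt}\varphi-F_{Jt}\varphi)_{j\le d}.$$

Let $\omega_t=\max_iw_i/\kappa_{it}$. For $a>-1/\omega_t$, define a covariance form $Q_t^a$ and a $d\times d$ matrix $M_t(a)$ by

$$Q_t^a(\varphi,\psi)=\mathrm{Cov}_{G_t}(\varphi,\psi)+a\sum_i\frac{w_i^2}{\kappa_{it}}\mathrm{Cov}_{F_{it}}(\varphi,\psi),$$

$$\delta^\top M_t(a)\delta=\sup_\varphi\big\{2\delta^\top\Delta_t\varphi-Q_t^a(\varphi,\varphi)\big\}.\tag{1}$$

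Lemma 1 shows that the supremum is attained at $\varphi=\delta^\top g_t(a)$. The *balancing score* $g_t(a):\mathcal X\to\mathbb R^d$ is bounded, and it is an explicit function of the $s_{it}$. It can therefore be computed from a classifier that predicts a document's donor.

For $a>0$, the matrix $aM_t(a)$ is the information about $v$, per unit of $n$, in $an$ documents from $G_t$ when the donor distributions must be estimated. The total pre-treatment information is

$$\mathcal I=\sum_{t<T}\kappa_{Nt}M_t(\kappa_{Nt}),$$

which is positive definite under Assumption ID. The efficient variance for the counterfactual mean of an aspect $g$ is $V(g)=V(g,g)$, where

$$V(\varphi,\psi)=\sum_i\frac{w_i^2}{\kappa_{iT}}\mathrm{Cov}_{F_{iT}}(\varphi,\psi)+(\Delta_T\varphi)^\top\mathcal I^{-1}\Delta_T\psi .$$

## 3 Capacity & Sampling

### 3.1 The Capacity of a Panel

Let $\bar r=1/\omega_T=\min_i\kappa_{iT}/w_i$. Drawing $rn$ documents in proportions $w$ exhausts some donor if $r>\bar r$. Define the capacity by

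$$C=\sup\big\{r\in(0,\bar r):\ \mathcal I-rM_T(-r)\succ0\big\}.\tag{2}$$

The term $-rM_T(-r)$ is the information formula for period $T$ evaluated at the sample size $-r$. Documents that we observe add information, and documents that we produce subtract it.

Call $c\in(0,\bar r)$ a *threshold* if $\mathcal I-cM_T(-c)$ is singular. List the thresholds as $c_1\le c_2\le\cdots$, each repeated according to the dimension of the kernel. By Lemma 3 there are at most $d$ of them, and $C$ is the smallest, or $\bar r$ if there are none.

**Theorem 1 (Capacity).** *Suppose Assumptions DS, AS, ID, and OV hold, let $\mathcal M=\mathcal M_L$, and let $m/n\to r\in(0,\infty)$. Then*

$$C=\min\Big\{\bar r,\ \inf_g\frac{\mathrm{Var}_{P_0}(g)}{V(g)}\Big\}>0,\tag{3}$$

*where $g$ ranges over bounded functions that are not $P_0$-almost surely constant. Moreover:*

*(a) If $r<C$, the sampler of Section 3.2 is faithful at $F$. It uses no knowledge of $F$ other than $L$, and does not need $L$ if all weights are positive.*

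*(b) If $r<\bar r$, then*

$$\inf_{\mathcal A}\mathcal E(\mathcal A;F)=\mathrm{TV}\Big(\mathcal N(0,I),\ \mathcal N\big(0,\mathrm{diag}(r/c_j:c_j<r)\big)\Big),$$

*where the right side is zero if no threshold is below $r$.*

*(c) If $r>\bar r$, then $\mathcal E(\mathcal A;F)=1$ for every sampler.*

Discarding documents cannot increase the error. Hence no sampler is faithful at any $r>C$, including $r=\bar r$ when $\bar r>C$.

Equation (3) has a direct interpretation. The ratio $n\mathrm{Var}_{P_0}(g)/V(g)$ is the size of a randomized control group that would measure aspect $g$ as precisely as the panel does. A faithful corpus cannot be larger than this for any $g$. The theorem says that, apart from supply, there is no other obstruction.

### 3.2 A Rerandomized Sampler

The sampler has four steps, in which $r$ and $\kappa_{it}$ are replaced by $m/n$ and $K_{it}/n$.

1. **Pilot.** Set aside $\lceil\sqrt n\rceil$ documents from each untreated cell. Use them to estimate $g_t(\kappa_{Nt})$ for $t<T$, $g_T(-r)$, $\mathcal I$, and $M_T(-r)$. Call the estimates $\hat g_t$, $\hat g_T$, $\hat{\mathcal I}$, and $\hat M$. The remaining documents have empirical distributions $\hat F_{it}$.

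2. **Weights.** Let $\hat w$, with $\sum_i\hat w_i=1$, solve $\sum_{t<T}\kappa_{Nt}(\hat F_{Nt}-\sum_i\hat w_i\hat F_{it})\hat g_t=0$. Let $\bar w$ be its projection onto the simplex.

3. **Candidate.** Draw $m$ donor labels independently from $\bar w$. For each label, draw one of that donor's post-treatment documents uniformly without replacement. This gives $X_1,\dots,X_m$. Reject the candidate if a donor runs out.

4. **Acceptance.** Compute
$$D=\sqrt m\Big(\frac1m\sum_k\hat g_T(X_k)-\sum_i\bar w_i\hat F_{iT}\hat g_T\Big),\qquad b=\frac{\hat{\mathcal I}}r\sqrt m(\hat v-\bar v).$$
Accept with probability $\exp\{-\tfrac12(D-b)^\top(\hat{\mathcal I}/r-\hat M)^{-1}(D-b)\}$. Otherwise return to step 3 with all documents restored.

If a step is undefined, if $\hat{\mathcal I}/r-\hat M$ is not positive definite, or if no candidate can be accepted, the output is arbitrary. Below capacity this has vanishing probability, and the number of candidates drawn is $O_p(1)$. The pilot need only be consistent, and Lemma 2 gives one that always is under our assumptions.

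To see why step 4 works, suppose that the weights are positive. Let $Y=m^{-1/2}\sum_k\sigma_T(X_k)$ and $B=\mathrm{Var}_{P_0}(\sigma_T)$. A weight error of $h/\sqrt m$ gives the candidate the approximate likelihood ratio

$$f_Y(h)=\exp\big(h^\top Y-\tfrac12h^\top Bh\big),\qquad h\sim\mathcal N(0,r\mathcal I^{-1}).$$

Without step 4, $Y$ has limiting variance $B+rB\mathcal I^{-1}B$ in place of $B$. The candidate is thus unfaithful at every $r>0$ unless the donors coincide after treatment.

Step 4 replaces $h$ by $h+\mathrm i\xi$, where $\xi$ is an independent copy of $h$ and $\mathrm i^2=-1$. This complex Gaussian vector is invariant under multiplication by $e^{\mathrm i\phi}$. By the mean value property of analytic functions,

$$\mathbb E\,f_Y(h+\mathrm i\xi)=f_Y(0)=1.$$

The imaginary error cancels the real one. The acceptance rule that creates it is available exactly when the matrix in (2) is positive definite.

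### 3.3 Implications for Hypothesis Generation

**Corollary 1 (Transfer from experiments).** *Let $\Psi$ be any randomized procedure applied to the treated corpus and a control corpus. Under the conditions of Theorem 1(a), the law of $\Psi$ with the sampled corpus and its law with $m$ independent draws from $P_0$ merge in total variation, uniformly over $\Psi$ and $P_1$. In particular, if $P_1=P_0$, every level-$\alpha$ permutation test comparing the two corpora rejects with probability at most $\alpha+o(1)$.*

The procedure $\Psi$ may prompt an LLM, train a model, or consult human readers. A permutation statistic may discover and score aspects on the same documents, provided that the whole procedure is rerun on each permutation.

The capacity has a simple lower bound when donors become no easier to tell apart over time. Let $B_t=\mathrm{Var}_{G_t}(\sigma_t)$.

**Corollary 2 (Simple capacity bound).** *Suppose the assumptions of Theorem 1 hold and $B_T\preceq B_t$ for all $t<T$. This is the case if, for each $t<T$, one Markov kernel maps every $F_{it}$ to $F_{iT}$. Then*

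$$\frac1C\le\omega_T+\Big(\sum_{t<T}\frac1{1/\kappa_{Nt}+\omega_t}\Big)^{-1}.$$

The bound does not involve the number of donors or their collinearity. With $n$ documents in every cell, eight pre-treatment periods and a largest weight of $0.3$, it gives $C>2.16$. The counterfactual corpus can then be twice as large as any observed cell.

## 4 Sampling on the Boundary & Outside the Hull

### 4.1 Limits for a Single Corpus

Let $\nu=\sum_i\max(-w_i,0)$ be the total negative weight. Under Assumption ID, the counterfactual is identified whatever the value of $\nu$. Sampling from it is another matter.[4]

**Theorem 2 (Zero and negative weights).** *Suppose Assumptions DS and AS hold.*

*(a) Suppose Assumption ID holds, $w\ge0$, and some weight is zero. Let $\mathcal M$ consist of all populations with nonnegative weights. If $m=o(\sqrt n)$, a faithful sampler exists. If $m/\sqrt n\to\infty$, every sampler has $\mathcal E\ge1/2$.*

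*(b) Suppose $\nu>0$. Fix $w$, the pre-treatment distributions, the sample sizes, and $m$. Every sampler, even one that knows $w$, has worst-case total variation error over post-treatment distributions at least*
$$1-(1+\nu)^{-m}.$$
*This is attained if $w$ is known and $K_{iT}\ge m$ for all donors. If $\mathcal M$ consists of all populations and $m\to\infty$, every sampler has $\mathcal E=1$ at $F$.*

Synthetic control weights are typically sparse. Theorems 1 and 2(a) together show that sparsity leaves the capacity linear under overlap, and reduces it to order $\sqrt n$ if an unused donor may have documents that no other donor produces.

[4] Robert and Stoehr (2024) simulate from signed mixtures whose component densities are known. Here only samples from the components are available.

### 4.2 An Exact Two-Arm Experiment

Theorem 2 concerns a control corpus that must match $P_0$. A comparison requires only that two corpora agree in distribution when treatment has no effect. This can be arranged exactly.

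**Theorem 3 (Exact experiment).** *Suppose Assumptions DS and AS hold. Set aside a nonempty pilot sample from each pre-treatment cell, and fix an integer $\ell\ge2$. Suppose each pre-treatment cell has $2m\ell$ further documents and each post-treatment cell has $2m$. There is a procedure, using no knowledge of $F$, that returns two corpora of $m$ observed documents with the following properties.*

*(a) Given the pilot, the corpora are independent iid samples from distributions $P_1^*$ and $P_0^*$ satisfying*
$$P_1^*-P_0^*=\gamma\,(P_1-P_0)$$
*for a scalar $\gamma\in[-1,1]$.*

*(b) Suppose Assumption ID also holds. For each $\varepsilon>0$ there is an $\ell$, depending only on $F$ and $\varepsilon$, such that $\gamma\ge1/(1+\nu)-\varepsilon$ with probability tending to one as the pilot grows.*

Part (a) requires no convexity, overlap, identification or asymptotics. If $P_1=P_0$, the $2m$ documents are exchangeable, so every permutation test has its nominal level in finite samples. Otherwise the effects on all aspects are scaled by the same factor, which preserves their relative sizes. Since $\ell$ in part (b) does not grow with $n$, the experiment can have size proportional to $n$.

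The construction uses the fact that the weights are proportional to cofactors of a matrix of cell means. Cofactors can be estimated without bias, because each of their terms uses each unit once.[5]

[5] Kong (2020) uses unbiased estimates of determinants in peer prediction. Converting a bounded unbiased estimate into an exact random draw is the basic device of Bernoulli factories (Keane and O'Brien, 1994).

## 5 Conclusion

A synthetic control for text is useful for discovery to the extent that its documents can replace those of a control group. In this paper, I show that under correct specification, identification and overlap, they can do so up to an explicit capacity and no further, and that rerandomization attains this capacity. Outside the convex hull no growing counterfactual corpus is faithful, but an exact two-arm experiment remains available.

These results have limits. Theorem 1 is asymptotic for a fixed panel, and it does not say how many documents a practical classifier needs. The block length in Theorem 3(b) may be large. All results maintain Assumption AS, which excludes shocks to individual cells that break the mixture relation.

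## A Proofs for Section 3

Functions defined on the support of $G_t$ are extended by zero. Since $\sum_iw_i\mathrm{Var}_{F_{it}}\le\mathrm{Var}_{G_t}$,

$$Q_t^a(\varphi,\varphi)\ \text{ lies between }\ \mathrm{Var}_{G_t}(\varphi)\ \text{ and }\ (1+a\omega_t)\mathrm{Var}_{G_t}(\varphi).\tag{4}$$

### A.1 Useful Lemmas

**Lemma 1 (Balancing scores).** *Let $F\in\mathcal M_L$ and $a>-1/\omega_t$, and drop the index $t$. Set $\pi_i=w_is_i$, $\theta_i=aw_i/\kappa_i$, and*

$$\mathsf Qg=g-Gg+\sum_i\theta_i\pi_i(g-F_ig).$$

*Then $Q^a(\varphi,g)=G(\varphi\,\mathsf Qg)$. For bounded $u$ with $Gu=0$, the equations $\mathsf Qg=u$ and $Gg=0$ have a unique solution in $L^2(G)$. It is the bounded function*

$$g=\frac{u+\sum_i\theta_i\pi_i\beta_i}{1+\sum_i\theta_i\pi_i},\tag{5}$$

*where $\beta$ solves the nonsingular linear system $\beta_i=F_ig$, $i\le J$. With $g(a)=\mathsf Q^{-1}\sigma$, we have $M(a)=Q^a(g(a),g(a))=G(\sigma g(a)^\top)$.*

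*Proof.* The first identity follows from $w_iF_i=\pi_iG$. The denominator in (5) is at least $\min(1,1+a\omega)>0$, because $\pi$ is a probability vector.

Suppose $\beta$ solves the system. Then $g+\sum_i\theta_i\pi_i(g-F_ig)=u$. Integrating against $G$ gives $Gg=0$, so $\mathsf Qg=u$. When $u=0$, this forces $Q^a(g,g)=0$. By (4), $g=0$, and so $\beta=0$. The system is therefore nonsingular. Uniqueness also follows from (4). Finally, $\Delta\varphi=Q^a(\varphi,g(a))$, and completing the square in (1) gives the last claim. □

**Lemma 2 (Pilot and weights).** *Suppose the assumptions of Theorem 1 hold, $r<\bar r$, and $F_n\to F$ in $\mathcal M_L$. There are pilot estimates such that the $\hat g_t$ are bounded by a constant with probability tending to one and converge in probability at each point of the support of $G_t$, and such that $\hat{\mathcal I}$ and $\hat M$ are consistent. For any such estimates, $\sqrt n(\hat v-v_n)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

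*Proof.* Since $\mathcal X$ is countable, the pilot empirical distributions $\tilde F_{it}$ converge in total variation, in probability. Let $\tilde w$ minimize $\sum_{t<T}\|\tilde F_{Nt}-\sum_iw_i\tilde F_{it}\|_1$ over the simplex. Assumption ID and compactness give $\tilde w\to w$.

Put $\tilde s_{it}=\tilde F_{it}/\sum_j\tilde w_j\tilde F_{jt}$, taking $\tilde s_{it}=1$ where the denominator vanishes. Let $\tilde\pi_{it}=\tilde w_i\tilde s_{it}$, and clip the coordinates of $\tilde\sigma_t$ to $[-L,L]$. When $w>0$, no clipping is needed, since $\tilde s_{it}\le1/\tilde w_i$. These functions are bounded and converge on the support of $G_t$, which carries every $F_{it}$. By bounded convergence, the coefficients of the nonsingular system in Lemma 1 converge. Substituting into (5) gives $\hat g_t$. We estimate $M_t$ by the symmetric part of the pilot contrast $\tilde\Delta_t\hat g_t^\top$.

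The equation in step 2 is linear in $v$, and its coefficient matrix converges to $\sum_{t<T}\kappa_{Nt}M_t(\kappa_{Nt})=\mathcal I$. Given the pilot, its value at $v_n$ is a sum of independent bounded terms and has mean zero. Its variance, multiplied by $n$, converges to $\sum_{t<T}\kappa_{Nt}Q_t^{\kappa_{Nt}}(g_t,g_t)=\mathcal I$. The Lindeberg–Feller theorem completes the proof. □

The same bounded convergence argument shows that $M_t(a)$, $\mathcal I$, and $V(g)$ are continuous in $a$ and in $F\in\mathcal M_L$.

**Lemma 3 (Spectrum).** *Suppose Assumptions ID and OV hold and $0<r<\bar r$. There are bounded, centered, $P_0$-orthonormal functions $\varphi_j$, one for each threshold $c_j<r$, such that $rV(\varphi_j,\cdot)=\lambda_j\mathrm{Cov}_{P_0}(\varphi_j,\cdot)$ with $\lambda_j=r/c_j$. There are at most $d$ of them, and*

$$rV(\varphi)\le\mathrm{Var}_{P_0}(\varphi)+\sum_j(\lambda_j-1)\mathrm{Cov}_{P_0}(\varphi_j,\varphi)^2\quad\text{for all }\varphi.\tag{6}$$

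*Moreover, (3) holds.*

*Proof.* For $0<c<\bar r$, the definitions give

$$\mathrm{Cov}_{P_0}(\varphi,\psi)-cV(\varphi,\psi)=Q_T^{-c}(\varphi,\psi)-c(\Delta_T\varphi)^\top\mathcal I^{-1}\Delta_T\psi.\tag{7}$$

The form $rV$ defines a bounded self-adjoint operator on the centered functions in $L^2(P_0)$. By (4) and (7), $rV\le r\omega_T\mathrm{Var}_{P_0}$ on $\ker\Delta_T$, and $r\omega_T<1$. This kernel has codimension at most $d$. The spectrum above one therefore consists of at most $d$ eigenvalues, counted with multiplicity, and the spectral theorem gives (6).

Let $\lambda>1$ and $c=r/\lambda$. By (7) and Lemma 1, $\varphi$ is an eigenfunction for $\lambda$ if and only if $\varphi=\delta^\top g_T(-c)$ with $\delta=c\mathcal I^{-1}\Delta_T\varphi$. Substituting $\Delta_T\varphi=M_T(-c)\delta$ shows that this is a linear bijection between the eigenspace and $\ker(\mathcal I-cM_T(-c))$. In particular, the eigenfunctions are bounded.

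The matrix $\mathcal I-cM_T(-c)$ is continuous and nonincreasing in $c$, and it is positive definite near zero. Hence $C$ is the first threshold, or $\bar r$ if there is none. For $r<\bar r$, we have $rV\le\mathrm{Var}_{P_0}$ if and only if no threshold is below $r$, which is to say $r\le C$. This proves (3). □

The next lemma covers a more general acceptance rule, which is needed for Theorem 1(b).

**Lemma 4 (Rerandomization).** *Let $F_n\to F$ in $\mathcal M_L$ and $m/n\to r\in(0,\bar r)$. Let $g:\mathcal X\to\mathbb R^p$ be bounded. With $t=T$ and $a=-r$, put*

$$u=\mathsf Qg,\qquad M=Q_T^{-r}(g,g),\qquad B=P_0(uu^\top).$$

*Suppose $\sigma_T=\Lambda^\top u$ for some matrix $\Lambda$. Suppose $\hat v$ is computed from the pilot and pre-treatment documents, with $\sqrt n(\hat v-v_n)\Rightarrow\mathcal N(0,\Sigma)$. Let $S\succ0$ and $R\succeq0$ satisfy*

$$S^{-1}\succ M,\qquad \Xi:=r\Lambda\Sigma\Lambda^\top+R-S\succeq0.$$

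*Draw $z^0\sim\mathcal N(0,R)$ once. Run steps 3 and 4 with score $g$ and acceptance probability*

$$\psi(D)=\exp\{-\tfrac12(D-b)^\top A(D-b)\},\qquad A=(S^{-1}-M)^{-1},\qquad b=S^{-1}\{\Lambda\sqrt m(\hat v-\bar v)+z^0\}.$$

*Then the limit superior of the total variation error is at most $\mathrm{TV}(\mathcal N(0,B),\mathcal N(0,B+B\Xi B))$. The same holds if $g$, $S$, and $M$ are replaced by pilot estimates that are consistent in the sense of Lemma 2.*

*Proof.* Let $\mathcal P$ denote the pilot, the pre-treatment documents, and $z^0$. Define

$$z_n=\Lambda\sqrt m(\hat v-v_n)+z^0,\qquad \bar z_n=\Lambda\sqrt m(\bar v-v_n).$$

Then $z_n\Rightarrow\mathcal N(0,S+\Xi)$. The sequence $\bar z_n$ is tight, because projection onto the simplex is a contraction. Also $b=S^{-1}(z_n-\bar z_n)+o_p(1)$.

In Steps 1–3 we condition on $\mathcal P$. We work along any sequence of its realizations for which the scores are uniformly bounded, the estimated inputs converge, and $(z_n,\bar z_n)\to(z,\bar z)$. Then $b\to S^{-1}(z-\bar z)$, and we also write $b$ for this limit. Write $F_i$ for the post-treatment distributions under $F_n$. Let $P_{0n}$ be the counterfactual under $F_n$, and let $\bar P=\sum_i\bar w_iF_i$. Set $\vartheta_i=m\bar w_i/K_{iT}$, which converges to $rw_i/\kappa_{iT}<1$.

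Let $\mathbb Q$ be the joint law of the post-treatment donor samples and one candidate. If a donor runs out, complete the candidate with fictitious independent draws. This event has vanishing probability. Under $\mathbb Q$, the candidate $X=(X_1,\dots,X_m)$ is exactly iid from $\bar P$. Define

$$Y_n=m^{-1/2}\sum_k\{u(X_k)-P_{0n}u\},\qquad f_y(\zeta)=\exp(\zeta^\top y-\tfrac12\zeta^\top B\zeta),\quad\zeta\in\mathbb C^p.$$

*Step 1: The law of $D$ given the donor samples.* The label counts are multinomial. Given these counts, we draw independent simple random samples from the donors. We use the finite population central limit theorem (Hájek, 1960): the standardized mean of a simple random sample from uniformly bounded values is asymptotically normal when the variance of the sample total diverges. Directions with vanishing limiting variance are handled by Chebyshev's inequality. The limiting conditional covariance of $D$ is

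$$\mathrm{Var}_{i\sim w}(F_ig)+\sum_iw_i(1-\vartheta_i)\mathrm{Var}_{F_i}(g)=M,$$

where the quantities are evaluated at their limits. Thus $D$ is conditionally asymptotically $\mathcal N(0,M)$, in probability.

Now $\psi(D)=\mathbb E_\xi\,e^{\mathrm i\xi^\top(D-b)}$ for $\xi\sim\mathcal N(0,A)$. The conditional acceptance probability $Z_n$ therefore converges in probability to

$$Z=\mathbb E_\xi\exp(-\mathrm i\xi^\top b-\tfrac12\xi^\top M\xi)>0.$$

The accepted candidate has density $\psi(D)/Z_n$ with respect to $\mathbb Q$, with $\psi$ set to zero if a donor runs out. Replacing $Z_n$ by $Z$ changes this density by at most $\mathbb E|1-Z_n/Z|\to0$ in $L^1(\mathbb Q)$.

*Step 2: The law of $D$ given the candidate.* Let $I_k$ be the label of $X_k$. When no donor runs out,

$$D=m^{-1/2}\sum_kU_k-m^{-1/2}\sum_i\vartheta_i\sum_{\text{unused }x\text{ of donor }i}\{g(x)-F_ig\},$$

where $U_k=g(X_k)-\bar Pg-\vartheta_{I_k}\{g(X_k)-F_{I_k}g\}$.

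The function $\mathbb E[U_k\mid X_k=x]$ is bounded and centered under $\bar P$. It converges to $\mathsf Qg(x)=u(x)$ on the support of $P_0$. Hence

$$m^{-1/2}\sum_k\mathbb E[U_k\mid X_k]=m^{-1/2}\sum_k\{u(X_k)-\bar Pu\}+o_p(1)=Y_n-B\bar z+o_p(1).$$

The last equality uses $\sigma_T=\Lambda^\top u$.

Given $X$, the terms $U_k-\mathbb E[U_k\mid X_k]$ are independent and bounded. Their average conditional covariance converges to

$$\mathrm{Var}_{i\sim w}(F_ig)+\sum_iw_i(1-\vartheta_i)^2\mathrm{Var}_{F_i}(g)-B.$$

Given $X$ and the labels, the unused documents are independent draws from their donors. Their contribution to $D$ has limiting covariance $\sum_iw_i\vartheta_i(1-\vartheta_i)\mathrm{Var}_{F_i}(g)$. These two covariances sum to $M-B$, so in particular $M\succeq B$. Applying the Lindeberg–Feller theorem conditionally, first to the unused documents and then to the labels, gives

$$\mathbb E[e^{\mathrm i\xi^\top D}\mid X]=\exp\{\mathrm i\xi^\top(Y_n-B\bar z)-\tfrac12\xi^\top(M-B)\xi\}+o_p(1)\tag{8}$$

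for each $\xi$.

*Step 3: The density of the output given $\mathcal P$.* The scores under $F_n$ are bounded by $L$ and converge to $\sigma_T$. A second-order expansion of the log likelihood ratio gives, under $P_{0n}^{\otimes m}$,

$$\frac{d\bar P^{\otimes m}}{dP_{0n}^{\otimes m}}=f_{Y_n}(\bar z)+o_p(1),\qquad Y_n\Rightarrow\mathcal N(0,B).$$

The limiting ratio is positive, so (8) also holds under $P_{0n}^{\otimes m}$.

Let $q_n$ be the density of the accepted corpus with respect to $P_{0n}^{\otimes m}$. It equals this likelihood ratio times $\mathbb E[\psi(D)/Z_n\mid X]$. Combine Step 1 with (8), and use $A^{-1}+M=S^{-1}$. For $\xi\sim\mathcal N(0,S)$, we obtain

$$q_n=\frac{\mathbb E_\xi[e^{-\mathrm i\xi^\top b}f_{Y_n}(\bar z+\mathrm i\xi)]}{\mathbb E_\xi[e^{-\mathrm i\xi^\top b}]}+o_p(1)=\mathbb E_\xi f_{Y_n}(\bar z+Sb+\mathrm i\xi)+o_p(1).$$

The second equality follows by completing the square. The integrals converge absolutely because $S^{-1}\succ M\succeq B$. Since $\bar z+Sb=z$, we have shown that $q_n=q(Y_n,z)+o_p(1)$, where

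$$q(y,z)=\mathbb E_\xi f_y(z+\mathrm i\xi)=\frac{f_y(z)\exp\{-\frac12(y-Bz)^\top(S^{-1}-B)^{-1}(y-Bz)\}}{\det(I-SB)^{1/2}}.$$

This function is positive and continuous.

*Step 4: Averaging over $\mathcal P$.* Fix $\tau<\infty$, and let $X\sim P_{0n}^{\otimes m}$ be independent of $\mathcal P$. Steps 1–3 hold along every convergent sequence of realizations. Tightness and a subsequence argument therefore give

$$\mathbb E\,|q_n\wedge\tau-q(Y_n,z_n)\wedge\tau|\to0.$$

The unconditional density $\bar q_n=\mathbb E[q_n\mid X]$ thus satisfies

$$\bar q_n\ge\mathbb E_z[q(Y_n,z)\wedge\tau]-o_{L^1}(1),\qquad z\sim\mathcal N(0,S+\Xi).$$

The total variation error is at most $\mathbb E(1-\bar q_n)_+$. Letting $n\to\infty$ and then $\tau\to\infty$ bounds its limit superior by $\mathbb E(1-\mathbb E_zq(Y,z))_+$, where $Y\sim\mathcal N(0,B)$.

Write $z=z_1+z_2$ with independent $z_1\sim\mathcal N(0,S)$ and $z_2\sim\mathcal N(0,\Xi)$. The vector $z_1+\mathrm i\xi$ has the same law as $e^{\mathrm i\phi}(z_1+\mathrm i\xi)$ for every real $\phi$. The function $f_y$ is entire, and $\mathbb E|f_y(z+\mathrm i\xi)|<\infty$. Averaging over $\phi$ gives

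$$\mathbb E_zq(y,z)=\mathbb E f_y(z_2).$$

This is the density of $\mathcal N(0,B+B\Xi B)$ with respect to $\mathcal N(0,B)$, which proves the lemma. □

**Lemma 5 (Lower bound).** *Suppose $F$ has positive weights, satisfies Assumption ID, and lies in $\mathcal M_{L'}$ with $L'<L$. Let $g:\mathcal X\to\mathbb R^p$ be bounded, with $\mathrm{Var}_{P_0}(g)$ and $V(g)$ nonsingular. If $m/n\to r>0$, then for every sampler and every closed, symmetric, convex set $\mathcal K$,*

$$\mathcal E(\mathcal A;F)\ge\Pr\{\mathcal N(0,\mathrm{Var}_{P_0}(g)/r)\in\mathcal K\}-\Pr\{\mathcal N(0,V(g))\in\mathcal K\}.$$

*Proof.* For small $\epsilon\in\mathbb R^p$, put $\varphi=\epsilon^\top g$, $\delta=\mathcal I^{-1}\Delta_T\varphi$, and $h_t=\delta^\top g_t(\kappa_{Nt})$. Define a submodel by $v^\epsilon=v+\delta$ and

$$\frac{dF^\epsilon_{iT}}{dF_{iT}}=1+\frac{w_i}{\kappa_{iT}}(\varphi-F_{iT}\varphi),\qquad \frac{dF^\epsilon_{it}}{dF_{it}}=1-\frac{\kappa_{Nt}w_i}{\kappa_{it}}(h_t-F_{it}h_t)\quad(t<T).$$

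It lies in $\mathcal M_L$ for small $\epsilon$. The equation $\mathsf Qh_t=\delta^\top\sigma_t$ gives $dG_t^\epsilon/dG_t=1+h_t+O(|\epsilon|^2)$ uniformly on $\mathcal X$, for $t<T$. The submodel is therefore locally asymptotically normal at rate $\sqrt n$, with information form

$$\sum_i\frac{w_i^2}{\kappa_{iT}}\mathrm{Var}_{F_{iT}}(\varphi)+\sum_{t<T}\kappa_{Nt}Q_t^{\kappa_{Nt}}(h_t,h_t)=\epsilon^\top V(g)\epsilon.$$

Also $P_0^\epsilon g=P_0g+V(g)\epsilon+O(|\epsilon|^2)$. The efficiency bound for $P_0^\epsilon g$ is thus $V(g)$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) to the loss $\mathbf 1\{\cdot\notin\mathcal K\}$. It states that every estimator $\hat\mu_n$, possibly using independent randomization, satisfies

$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \Pr\nolimits_{h/\sqrt n}\big\{\sqrt n(\hat\mu_n-P_0^{h/\sqrt n}g)\notin\mathcal K\big\}\ge\Pr\{\mathcal N(0,V(g))\notin\mathcal K\}.$$

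Take $\hat\mu_n$ to be the mean of $g$ in the sampled corpus. For an iid counterfactual corpus, the probability on the left converges to $\Pr\{\mathcal N(0,\mathrm{Var}_{P_0}(g)/r)\notin\mathcal K\}$ for every $h$. For the sampled corpus, it exceeds this limit by at most $\mathcal E+o(1)$. □

### A.2 Proof of Theorem 1

Equation (3) is part of Lemma 3.

*Part (a).* Apply Lemmas 2 and 4 with $g=g_T(-r)$, $\Lambda=I$, $\Sigma=\mathcal I^{-1}$, $S=r\mathcal I^{-1}$, and $R=0$. The condition $S^{-1}\succ M$ holds because $r<C$. Since $\Xi=0$, the error vanishes.

*Part (b), upper bound.* By part (a), we may assume $r\ge C$. Let $u$ be an orthonormal basis, in $L^2(P_0)$, for the span of the coordinates of $\sigma_T$ and the $\varphi_j$. Put $g=\mathsf Q^{-1}u$. Then $B=I$, $M\succeq I$, and $\sigma_T=\Lambda^\top u$ for some $\Lambda$.

Write $\varphi_j=e_j^\top u$ with orthonormal vectors $e_j$, and let $\Xi_0=\sum_j(\lambda_j-1)e_je_j^\top$. For $\varphi=x^\top g$, we have $P_0(\varphi u)=Mx$ and $Q_T^{-r}(\varphi,\varphi)=x^\top Mx$. Inserting such $\varphi$ into (6) and (7) shows that

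$$R:=M^{-1}+\Xi_0-r\Lambda\mathcal I^{-1}\Lambda^\top\succeq0.$$

Apply Lemma 4 with this $R$, the estimator $\hat v$ of Lemma 2, and $S=M^{-1}-\varepsilon I$ for small $\varepsilon>0$. Then $\Xi=\Xi_0+\varepsilon I$. As $\varepsilon\to0$, the bound converges to $\mathrm{TV}(\mathcal N(0,I),\mathcal N(0,I+\Xi_0))$, which is the stated value.

*Part (b), lower bound.* The definition of the local error implies

$$\mathcal E(\mathcal A;F)\ge\limsup_{F'\to F}\mathcal E(\mathcal A;F').\tag{9}$$

Let $F^\eta$ replace $w$ by $(1-\eta)w+\eta\mathbf 1/J$. Lemma 5 applies at $F^\eta$ for small $\eta>0$. Take $g=(\varphi_j)_j$. As $\eta\to0$, its variance converges to $I$ and $V(g)$ converges to $\mathrm{diag}(\lambda_j)/r$.

Let $\mathcal K$ be the set on which the density of $\mathcal N(0,I/r)$ is at least that of $\mathcal N(0,\mathrm{diag}(\lambda_j)/r)$. Since every $\lambda_j>1$, this is a centered ellipsoid. The bound in Lemma 5 converges to the total variation distance between these two laws, and (9) gives the claim.

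*Part (c).* Let donor $i$ attain $\bar r=\kappa_{iT}/w_i$, and fix $p$. Start from $F^\eta$. Choose $2p$ documents $x_1,x_1',\dots,x_p,x_p'$ with total post-treatment mass at most $\eta$ under every donor. For all donors, move this mass to one other document. Then mix the uniform distribution on the $2p$ documents into $F_{iT}$ with weight $\eta$.

The resulting population converges to $F$ as $\eta\to0$. Its overlap constant is at most $\max\{L'/(1-\eta)^2,\,1/w_i^\eta\}$, which is below $L$ for small $\eta$. For $g_j=\mathbf 1_{x_j}-\mathbf 1_{x_j'}$, we have $\Delta_Tg=0$ and

$$\mathrm{Var}_{P_0}(g)=\frac{\eta w_i^\eta}pI_p,\qquad V(g)=\frac{w_i^\eta}{\kappa_{iT}}\mathrm{Var}_{P_0}(g).$$

Lemma 5, with $\mathcal K$ the optimal ball, and (9) give $\mathcal E\ge\mathrm{TV}(\mathcal N(0,I_p),\mathcal N(0,(r/\bar r)I_p))$. This tends to one as $p\to\infty$. □

### A.3 Proofs of Corollaries 1 and 2

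The treated corpus is independent of the sampler's input. Appending it and applying $\Psi$ cannot increase total variation, which proves Corollary 1.

For Corollary 2, let $H=\sum_{t<T}(1/\kappa_{Nt}+\omega_t)^{-1}$. By (1) and (4), $\mathcal I\succeq HB_T$ and $M_T(-r)\preceq B_T/(1-r\omega_T)$. Hence $rM_T(-r)\prec\mathcal I$ whenever $r<1/(\omega_T+1/H)$. Under a common Markov kernel, $\sigma_T$ is a conditional expectation of $\sigma_t$, so $B_T\preceq B_t$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 2

*Part (a), upper bound.* Let $\bar w$ minimize $\sum_{t<T}\|\hat F_{Nt}-\sum_iw_i\hat F_{it}\|_{\ell^2}^2$ over the simplex. We have $\mathbb E\|\hat F_{it}-F_{it}\|_{\ell^2}^2\le1/K_{it}$. Together with Assumption ID, this gives $\bar w-w_n=O_p(n^{-1/2})$ along every $F_n\to F$. Use the candidate of step 3. For $m=o(\sqrt n)$, no donor runs out when $n$ is large, and the error is at most $\mathbb E\min(1,m\|\bar w-w_n\|_1)\to0$.

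*Part (a), lower bound.* Suppose $w_j=0$, and fix $\eta>0$. For $t<T$, replace each $F_{it}$ by $(1-\eta)F_{it}+\eta F_{jt}$, so that $G_t\ge\eta F_{jt}$. In period $T$, choose a document $x$ with mass at most $\eta$ under every donor and move that mass elsewhere. Then mix a point mass at $x$ into $F_{jT}$ with weight $\eta$. Call this population $F^0$. It is within $2\eta$ of $F$.

Obtain $F^1$ from $F^0$ by moving a fraction $\epsilon=(m\sqrt n)^{-1/2}$ of the weight to donor $j$. Among the untreated cells, only those of unit $N$ change, and $\chi^2(G_t^1\|G_t^0)\le\epsilon^2/\eta$. Since $n\epsilon^2\to0$, the two laws of the sampler's input merge in total variation.

An iid counterfactual corpus never contains $x$ under $F^0$. Under $F^1$, it contains $x$ with probability $1-(1-\epsilon\eta)^m\to1$. The sampler's two errors therefore sum to at least $1-o(1)$.

*Part (b).* Fix $\eta\in(0,1]$ and the sample sizes. Let $F_{iT}^\circ$ be donor distributions supported on a common finite set, such that $P^\circ=\sum_iw_iF^\circ_{iT}$ is a probability distribution. Let $\Omega$ be a set of $s^2$ other documents. Draw disjoint subsets $H,H'\subset\Omega$ of size $s$ uniformly at random, and let $U_H,U_{H'}$ be the uniform distributions on them. Put

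$$F_{iT}=(1-\eta)F_{iT}^\circ+\eta\begin{cases}(U_H+\nu U_{H'})/(1+\nu)&\text{if }w_i>0,\\ U_{H'}&\text{if }w_i\le0.\end{cases}$$

The positive weights sum to $1+\nu$, so $P_0=(1-\eta)P^\circ+\eta U_H$.

As $s\to\infty$, the observed documents in $\Omega$ are distinct with probability tending to one. Up to vanishing total variation, we can generate $H$ and the data in another order. First draw these documents as distinct uniform elements of $\Omega$. Next assign each document of a positive-weight donor to $H$ independently with probability $1/(1+\nu)$, and assign all other observed documents in $\Omega$ to $H'$. Finally, complete $H$ and $H'$ at random. Given the data, each unobserved element then lies in $H$ with probability $O(1/s)$.

Consider the event that the corpus's documents in $\Omega$ are distinct, all lie in $H$, and number at least $k$. Averaged over $(H,H')$, any sampler gives this event probability at most $(1+\nu)^{-k}+o(1)$. An iid counterfactual corpus gives it probability $\Pr\{\mathrm{Bin}(m,\eta)\ge k\}-o(1)$. The worst-case error is therefore at least

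$$\Pr\{\mathrm{Bin}(m,\eta)\ge k\}-(1+\nu)^{-k}.$$

Taking $\eta=1$ and $k=m$ proves the finite-sample bound.

For the local claim, obtain $F^\circ_{iT}$ from $F_{iT}$ by mapping all documents outside a large finite set to a single document. The map is the same for all donors, so it preserves Assumption AS. The constructed populations then lie within $2\eta$ of $F$. Let $m\to\infty$ and then $k\to\infty$.

For attainment, sample with weights $\max(w_i,0)/(1+\nu)$. The resulting distribution is at least $P_0/(1+\nu)$, so its $m$-fold product is at least $(1+\nu)^{-m}P_0^{\otimes m}$. □

### B.2 Proof of Theorem 3

*Construction.* Let $\tilde F_{it}$ be the pilot empirical distributions, and condition on them. Define $\phi_t(x)=(\tilde F_{jt}(x)-\tilde F_{Jt}(x))_{j\le d}$. One fresh document $x_t$ from each pre-treatment period of unit $i$ gives a vector $W=\sum_{t<T}\phi_t(x_t)\in[-T,T]^d$. Let $\mu_i$ be its mean, and let $\tilde\mu_i=\sum_{t<T}\tilde F_{it}\phi_t$. Assumption AS gives $\mu_N=\sum_{i\le J}w_i\mu_i$.

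A *block* consists of $\ell$ independent vectors $W_{i1},\dots,W_{i\ell}$ for each unit $i\le N$. Let $\bar W_i$ be their mean, and let $\bar W_{i,-k}$ be the mean with the $k$th vector omitted. Define

$$\chi_i(y)=\min\{1,(2-\ell^{1/3}|y-\tilde\mu_i|)_+\},\qquad \rho_i=\frac1\ell\sum_k\chi_i(\bar W_{i,-k})\,(1,W_{ik})\in\mathbb R^J.$$

For any rows $\rho_1,\dots,\rho_N$, put

$$a_i(\rho)=\pm(-1)^{N-i}\rho_{i1}\det(\rho_j:j\ne i).$$

The common sign is chosen so that $a_N(\tilde\rho)\ge0$ at the pilot rows $\tilde\rho_i=(1,\tilde\mu_i)$. The sum $\sum_ia_i$ is the Laplace expansion of a determinant with a repeated column, so it is zero.

Let $\bar a$ be the supremum of $\sum_i(a_i)_+$ over all possible blocks, or one if that supremum is zero. To produce a document for arm 1, take a fresh block and select unit $i$ with probability $(a_i)_+/\bar a$. Assign any remaining probability to unit $N$. Then take an unused post-treatment document from the selected unit. For arm 0, use $(-a_i)_+$ in place of $(a_i)_+$. Repeat this $m$ times for each arm.

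*Part (a).* Since $W_{ik}$ is independent of $\bar W_{i,-k}$,

$$\mathbb E\rho_i=\alpha_i(1,\mu_i),\qquad \alpha_i=\mathbb E\chi_i(\bar W_{i,-1}).$$

Each $a_i$ is linear in each of the $N$ independent rows. Let $\mathsf D=\pm\det((1,\mu_j):j\le J)$, with the sign chosen above. Substituting $(1,\mu_N)=\sum_iw_i(1,\mu_i)$ gives

$$\mathbb Ea=\Big(\prod_i\alpha_i\Big)\mathsf D\,(-w_1,\dots,-w_J,1).$$

Because $\sum_ia_i=0$, the leftover probability is the same function of the block in both arms. The two arms' label distributions therefore differ by $\mathbb Ea/\bar a=\gamma(-w,1)$, where $\gamma=\mathsf D\prod_i\alpha_i/\bar a$. We have $|\gamma|=|\mathbb Ea_N|/\bar a\le1$.

The labels come from disjoint blocks and are independent of the post-treatment documents. The arms are thus independent iid samples, and

$$P_1^*-P_0^*=\gamma\Big(P_1-\sum_iw_iF_{iT}\Big)=\gamma(P_1-P_0).$$

*Part (b).* Implied constants below depend only on $J$ and $T$. The function $\chi_i$ is $\ell^{1/3}$-Lipschitz, and $|\bar W_{i,-k}-\bar W_i|=O(1/\ell)$. Moreover, $\chi_i(\bar W_i)>0$ implies $|\bar W_i-\tilde\mu_i|\le2\ell^{-1/3}$. For every possible block, therefore,

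$$\rho_i=\chi_i(\bar W_i)\tilde\rho_i+O(\ell^{-1/3}).$$

Multilinearity then gives $\bar a\le\sum_i(a_i(\tilde\rho))_++O(\ell^{-1/3})$ whenever the supremum defining $\bar a$ is positive.

As the pilot grows, $\tilde\mu_i-\mu_i\to0$ in probability. The matrix $(\mu_j-\mu_J)_{j\le d}$ converges to the $\ell^2$ Gram matrix of the trajectories $(F_{jt}-F_{Jt})_{t<T}$, which is nonsingular by Assumption ID. Hence $\mathsf D$ converges to some $\mathsf D_\infty>0$, and

$$\sum_i(a_i(\tilde\rho))_+\to(1+\nu)\mathsf D_\infty.$$

On the event that $|\tilde\mu_i-\mu_i|\le\ell^{-1/3}/2$ for all $i$, Chebyshev's inequality gives $\alpha_i\ge1-O(\ell^{-1/3})$. For large $\ell$, this makes $\mathbb Ea_N$ positive, and hence also the supremum defining $\bar a$. With probability tending to one,

$$\gamma\ge\frac{(1-O(\ell^{-1/3}))\,\mathsf D_\infty-o(1)}{(1+\nu)\mathsf D_\infty+O(\ell^{-1/3})+o(1)}.$$

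Taking $\ell$ sufficiently large completes the proof. □
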